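# Estimating the Shape of a Hierarchical Clustering from Fewer Random Similarities than Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $o(N)$ randomly observed similarities among $N$ items, almost every item goes unmeasured and no large cluster can be located. We show that the *shape* of the hierarchy, meaning the tree up to relabeling, can still be estimated. For every binary hierarchy satisfying the Tight Clustering condition, shape error $\varepsilon$ is achievable with $N^{1-\varepsilon^{O(1)}}$ random similarities, and it is not achievable in general with $N^{1-8\sqrt\varepsilon}$. We also find the thresholds for consistently estimating the frequencies of $\ell$-leaf subtrees, $\ell\ge4$. For ultrametric similarities the threshold is exactly of order $N^{1-1/(\ell-1)}$. Under Tight Clustering alone it is $N^{1-o(1)}$ for every $\ell$.

## 1 Introduction

Many questions about a hierarchy do not concern individual items. One may want the number and sizes of the large groups, how they nest, or how balanced the tree is. When similarities are expensive, it is worth knowing whether these answers cost less than the clustering itself.

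Earlier work on reducing measurements aims at the labeled tree. Under the Tight Clustering (TC) condition, Eriksson, Dasarathy, Singh and Nowak [2] recover it from $O(N\log N)$ adaptively chosen similarities. Eriksson [1] considers random observations and gives a connectivity argument leading to $O(N\log N)$ similarities for clusters of linear size. (That argument compares pairs with no common item, which is justified for ultrametrics but not by TC alone. We do not use it.) Sublinear algorithms exist for estimating clustering costs [3, 4], but they choose their own queries. Subtree frequencies appear as balance indices [5] and as coordinates for limits of trees [6]. Mémoli and Needham [7] study when exact distance distributions determine a space. We know of no work on the following question: *how many random similarities are needed to learn what the hierarchy looks like, if we do not ask which item is where?*

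With $o(N)$ observations, the observed pairs form a forest with high probability. Thus the basic tool of [2], an outlier test on a fully measured triangle, is unavailable. Moreover, statistics of trees cannot distinguish a union of equal cliques from another regular graph of the same degree.

We replace triangles by *reciprocity*. If the nearest $cN$ items to $x$ form a cluster, then the relation "is among the nearest $cN$" is symmetric around $x$. In a binary hierarchy the converse fails only inside an evenly balanced split, and such splits can be detected from the root downward. This gives a sublinear estimator with no assumption on balance, margins or the distribution of similarities. Our lower bounds apply to all estimators. We also show that a single three-way split makes sublinear estimation impossible.

Section 2 introduces the model and a triangle-free outlier test. Section 3 states the bounds, Section 4 concludes, and the Appendix contains the proofs.

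## 2 Hierarchical Clustering and Notation

Let $\mathbf X=[N]$ be the set of items.

**Definition 1.** A **hierarchy** $\mathcal T$ is a family of nonempty subsets of $\mathbf X$, called clusters, that contains $\mathbf X$ and all singletons, and in which any two members are nested or disjoint. Except in Proposition 6, hierarchies are **binary**: every non-singleton cluster has two children. A **caterpillar** is a hierarchy whose non-singleton clusters form a chain.

We write $xy|z$ when some cluster contains $x$ and $y$ but not $z$.

**Definition 2.** Symmetric similarities $\mathbf S=(s_{xy})$ satisfy the **TC condition** if $s_{xy}>s_{xz}$ whenever $x,y,z$ are distinct and $xy|z$. They are **ultrametric** if, in addition, $s_{xy}$ depends only on the smallest cluster containing $x$ and $y$.

Each pair is observed independently with known probability $p$. The observed pairs form the sampling graph $\mathcal G$, with expected size $m=p\binom N2$.

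**Definition 3.** The **shape distance** $d(\mathcal T,\mathcal T')$ is the least $\varepsilon$ such that, after some relabeling of $\mathcal T'$, every cluster of either hierarchy has symmetric difference at most $\varepsilon N$ with a cluster of the other. The **$\ell$-profile** $\pi_\ell(\mathcal T)$ is the law of the hierarchy induced on $[\ell]$ by an ordered sample of $\ell$ distinct uniform items. Profiles are compared in the $L^1$ norm.

The distance $d$ is a Hausdorff distance minimized over isometries, so it satisfies the triangle inequality. Limits are taken as $N\to\infty$ with $\varepsilon$ and $\ell$ fixed. An estimator is *consistent* if its error tends to zero in probability, uniformly over instances.

### 2.1 Canonical Subproblem

The subproblem is to decide whether $xy|z$ using only pairs that form a tree.

To break ties, we work with *points* of $\mathbf X\times(0,1)$ under the uniform probability measure $\mu$. The second coordinate is a random mark supplied by the estimator. We identify a cluster $C$ with $C\times(0,1)$ and put $s_{ii}=\infty$. The rank of $y=(j,v)$ seen from $x=(i,u)$ is
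$$r_x(y)=\frac{\#\{h:s_{ih}>s_{ij}\}+v\,\#\{h:s_{ih}=s_{ij}\}}{N}.$$
For fixed $x$ and $y\sim\mu$, this rank is uniform on $(0,1)$. Hence the ball $B(x,c)=\{y:r_x(y)\le c\}$ has mass $c$.

Let $L(x)$ be the set of masses of clusters containing $x$. By TC, each such cluster is the ball around $x$ of the same mass. Therefore
$$xy|z\iff L(x)\cap\big(r_x(y),r_x(z)\big)\ne\emptyset.\tag{1}$$

A star centered at $x$ estimates ranks, so the difficulty is to estimate $L(x)$. We measure failures of reciprocity by
$$\Phi_x(R,c)=\mu^{\otimes2}\{(u,v):u\in B(x,R),\ r_u(v)\le c<r_v(u)\},$$
$$\Psi_x(c)=\int_{B(x,c)}(r_y(x)-c)_+\,d\mu(y)+\Phi_x(c,c)+\int_{B(x,c)}\Phi_y(c,c)\,d\mu(y),$$
$$\Theta_x(c)=\Phi_x(c,c/2).$$

**Proposition 1.** *Assume TC. Let $a<H$ be consecutive elements of $L(x)$, and put $b=H-a$.*

1. *$\Psi_x(c)=0$ for every $c\in L(x)$.*
2. *If $t>0$ and $a+t\le c\le H-t$, then $\Psi_x(c)\ge t^2|a-b|$.*
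3. *$\Theta_x(H)\le|a-b|/2$.*
4. *If $\lambda'<\lambda$ belong to $L(x)$ and $R/2\le\lambda'\le R\le1$, then*
$$\Theta_x(R)\ge(\min(R,\lambda)-\lambda')\,(R/2-\lambda+\lambda').$$

Thus $\Psi_x$ identifies the cluster masses except within balanced splits, and $\Theta_x$ flags those splits. Algorithm 1 combines the two.

> **Algorithm 1** – `clusterMasses`
>
> **Given:** $t\le1/2$ with $1/t$ an integer, and estimates $\widehat\Psi,\widehat\Theta$ at the multiples of $\kappa=t^4/1000$ in $[0,1]$.
>
> **Process:** Call a grid point $R$ *halving* if $\widehat\Theta(R)\le t^2/2$. Visit the grid points $c$ in decreasing order.
> 1. Call $c$ *blocked* if $c>R/2+3t$ for some previously kept halving point $R$.
> 2. Keep $c$ if it is not blocked and $\widehat\Psi(c)\le t^4/8$.
>
> **Output:** The set $\widehat L$ of kept points.

The estimates come from a *probe* rooted at $x$. This tree consists of $M$ three-edge paths starting at $x$, with $M$ further leaves attached to each of the $3M+1$ path vertices. Its non-root vertices are independent points of law $\mu$.

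**Proposition 2.** *Assume TC and $N\ge1/t$, and let $0<\zeta<1$. For a suitable $M=O(t^{-8}\log\frac1{t\zeta})$, there is a test using only the probe and the pairs $xy,xz$ with the following property. For each $x$, with probability at least $1-\zeta$, simultaneously for all $y,z$:*

- *the test accepts only if $xy|z$;*
- *it accepts whenever $L(x)$ meets $(r_x(y)+20t,\ r_x(z)-20t)$.*

These propositions are proved in Sections 5.2 and 5.3.

## 3 Main Results

Every fixed tree has many copies in $\mathcal G$ well before $m$ reaches $N$. Running the test on these copies gives the first result.

**Theorem 3.1.** *There is an absolute constant $K$ such that the following holds for every $0<\varepsilon<1/64$.*

1. *If $m\ge N^{1-\varepsilon^K}$, some estimator satisfies $d(\widehat{\mathcal T},\mathcal T)\le\varepsilon$ with probability $1-o(1)$, uniformly over TC instances. For ultrametric instances, $m\ge N^{1-\varepsilon^2/225}$ suffices.*
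2. *If $m\le N^{1-8\sqrt\varepsilon}$, every estimator has error greater than $\varepsilon$ with probability at least $1/2-o(1)$ on some ultrametric instance.*

*In particular, the shape can be estimated consistently if and only if $m\ge N^{1-o(1)}$.*

*Proof.* Part 1 follows from Propositions 3 and 4 with $\ell=\lceil225/\varepsilon^2\rceil$. For part 2, apply Proposition 5 with the largest $n$ such that $16\varepsilon<4^{-n}$. Then $n\ge1$ and $2^{n+1}-1>2^n\ge1/(8\sqrt\varepsilon)$. For consistency, let $\varepsilon$ decrease slowly enough in part 1. Necessity follows from part 2 along a subsequence. ∎

The estimator first finds the subtree frequencies.

**Proposition 3.** *There is an absolute constant $K'$ such that, for $\ell\ge4$ and $0<\varepsilon<1$, the $\ell$-profile of any TC instance can be estimated within $\varepsilon$ with probability $1-o(1)$ when $m\ge N^{1-(\varepsilon/\ell)^{K'}}$. For ultrametric instances it can be estimated consistently when $m/N^{1-1/(\ell-1)}\to\infty$. Both estimates are nonnegative and compare only pairs that share an item.*

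These frequencies determine the shape. This is a quantitative counterpart of the link between sample shapes and tree limits in [6].

**Proposition 4.** *For large $N$, a nonnegative vector within $1/10$ of $\pi_\ell(\mathcal T)$ determines a hierarchy within distance $15/\sqrt\ell$ of $\mathcal T$.*

In the other direction, small components cannot reveal the fine shape.

**Proposition 5.** *Let $n\ge1$, $k=2^{n+1}-1$ and $16\varepsilon<4^{-n}$. If $m=o(N^{1-1/k})$, every estimator has shape error greater than $\varepsilon$ with probability at least $1/2-o(1)$ on some ultrametric instance.*

The proofs are in Sections 5.4–5.6.

### 3.1 Sampling Rate Required for Given Subtree Sizes

For ultrametrics, successive profiles become available at $N^{2/3},N^{3/4},N^{4/5},\dots$ similarities.

**Theorem 3.2.** *For each $\ell\ge4$, the $\ell$-profile can be estimated consistently over ultrametric instances if and only if $m/N^{1-1/(\ell-1)}\to\infty$.*

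The proof is in Section 5.7.

As an example, consider the fraction of four-item subsets that split two against two, which is the normalized balance index of [5]. For an ultrametric, it equals three times the probability that the middle edge of a random three-edge path is strictly the least similar. With $N=10^6$ and $m=10^5$, about 4,000 three-edge paths are observed on average, although about 82% of the items are never measured.

Under TC alone, this single number already needs the same exponent as the entire shape.

**Theorem 3.3.** *For each $\ell\ge4$, the $\ell$-profile can be estimated consistently over TC instances if and only if $m\ge N^{1-o(1)}$.*

The proof is in Section 5.8.

Finally, [1, 2] treat binary branching as a harmless normalization. For our question it is essential.

**Proposition 6.** *Suppose the root may have three children and $m=o(N)$. Then every estimator has shape error greater than $1/13$ with probability at least $1/2-o(1)$ on some TC instance.*

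*Proof.* Give the items independent fair binary strings, and let $D(g,g')=\sum_{j\ge1}2^{-j}|g_j-g'_j|$. Almost surely, the similarities $-D$ satisfy TC for the hierarchy of common prefixes.

For a second instance, also assign each item independently and uniformly to one of three groups. Use similarity $-D/3$ within groups and $-(1+2D)/3$ between groups. This satisfies TC with a three-way root.

In both instances, given the labels of one endpoint, a similarity is uniform on $[-1,0]$. On any forest the similarities are therefore independent and uniform. When $pN\to0$, the graph $\mathcal G$ is a forest with probability $1-o(1)$, so the instances cannot be distinguished. The first has a cluster of mass $1/2+o(1)$, while every proper cluster of the second has mass at most $1/3+o(1)$. Their shapes are at distance at least $1/6-o(1)>2/13$. ∎

## 4 Conclusions

The shape of a binary hierarchy can be learned to any fixed accuracy from polynomially fewer similarities than there are items. We determined the thresholds for consistent estimation of the shape and of every subtree profile, and found that the profile thresholds separate ultrametrics from general TC similarities.

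The TC estimator is an asymptotic construction, and its constant $K$ is large. The best power of $\varepsilon$ in Theorem 3.1 remains open. For ultrametrics it lies between $1/2$ and $2$.

## 5 Appendix

We use Hoeffding's inequality and two other standard results. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [8] says that the empirical distribution function of $M$ independent samples has uniform error above $\delta$ with probability at most $2e^{-2M\delta^2}$. Harris's inequality [9] says that decreasing events in a product measure are positively correlated.

### 5.1 Three Lemmas

**Lemma 1.** *Let $F$ be a fixed tree with $k$ edges, and let $f\in[0,1]$ be a function of the similarities on its edges. If $m/N^{1-1/k}\to\infty$, the mean of $f$ over injective placements of $F$ in $\mathbf X$ can be estimated consistently.*

*Proof.* Sum $f$ over fully observed placements and divide by $p^kN(N-1)\cdots(N-k)$. This is unbiased. Placements sharing no edge are independent, and those sharing $i\ge2$ vertices share at most $i-1$ edges. The variance is therefore
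$$O_k\Big(\sum_{i=2}^{k+1}N^{-i}p^{1-i}\Big)=O_k\Big(\frac1N+\frac1{N(pN)^k}\Big)=o(1).\qquad∎$$

Two random instances *agree below $k$* if their similarities have the same law on every forest whose components have fewer than $k$ edges.

**Lemma 2.** *Suppose two random instances agree below $k$. Suppose also that, with probability $1-o(1)$, their target values lie in two sets at distance greater than $2\varepsilon$. If $m=O(N^{1-1/k})$, the worst-case probability of error greater than $\varepsilon$ is bounded away from zero for every estimator. If $m=o(N^{1-1/k})$, it is at least $1/2-o(1)$.*

*Proof.* Since $pN\to0$, the graph $\mathcal G$ is a forest with probability $1-o(1)$. By Harris's inequality, it contains no $k$-edge tree with probability at least
$$q=(1-p^k)^{O_k(N^{k+1})}=\exp\big(-O_k(N(pN)^k)\big).$$
When both events hold, the data have the same law under the two instances. No estimate is within $\varepsilon$ of both sets, so the two failure probabilities sum to at least $q-o(1)$. ∎

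It is classical that $\ell-2$ triples can define a rooted binary tree on $\ell$ leaves (cf. [10]). We need triples supported on adjacent edges of one spanning tree.

Let $\tau$ be a hierarchy on $[\ell]$. For each cluster $\nu$ with children $\nu',\nu''$, put $e_\nu=\{\min\nu',\min\nu''\}$. These edges form a spanning tree $F_\tau$. For each non-singleton child $\nu'$ of $\nu$, write $e_{\nu'}=\{i,j\}$ and $e_\nu=\{i,h\}$, where $i=\min\nu'$. Call $(i,j,h)$ a *defining triple*.

**Lemma 3.** *Distinct items $x_1,\dots,x_\ell$ induce $\tau$ if and only if $x_ix_j|x_h$ for every defining triple.*

*Proof.* Necessity is clear. Conversely, let $D_\nu$ be the smallest cluster containing the two items of $e_\nu$. For a non-singleton child $\nu'$, the cluster $D_{\nu'}$ contains $x_i$ but not $x_h$. It therefore lies in the child of $D_\nu$ containing $x_i$. By induction from the leaves, the items of $\nu'$ and those of $\nu''$ lie in opposite children of $D_\nu$. So the induced splits are those of $\tau$. ∎

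### 5.2 Proof of Proposition 1

Let $A\ni x$ and $A'$ be the sibling clusters of masses $a$ and $b$.

**Part 1.** Every point involved lies in the cluster $B(x,c)$, and all ranks within it are below $c$.

**Part 2.** For $u\in A$, the ball $B(u,c)$ consists of $A$ and a subset of $A'$ of mass $c-a$.

Suppose $b>c$. Points of $A'$ give all of $A$ ranks above $b$. The first two terms of $\Psi_x(c)$ then sum to at least
$$(c-a)(b-c)+a(c-a)=(c-a)(H-c)\ge t^2.$$

Suppose $b\le c$. In $A\times A'$, let $E=\{(u,v):r_u(v)\le c\}$ and $E'=\{(u,v):r_v(u)\le c\}$. Then
$$\mu^{\otimes2}(E)-\mu^{\otimes2}(E')=a(c-a)-b(c-b)=(b-a)(H-c).$$
If $b\ge a$, this gives $\Phi_x(c,c)\ge\mu^{\otimes2}(E\setminus E')\ge(b-a)t$. If $a>b$, every $y\in A'$ has $\Phi_y(c,c)\ge\mu^{\otimes2}(E'\setminus E)\ge(a-b)t$. Such points have mass at least $t$ in $B(x,c)$, so the third term gives the bound.

**Part 3.** Consider a pair $(u,v)$ counted by $\Theta_x(H)$. If $u$ is in the smaller child, then $v$ lies in $B(u,H/2)$ but outside that child. This set has mass $|a-b|/2$. If $u$ is in the larger child, so is $v$, and $H/2<r_v(u)<\max(a,b)$. For each $v$, this restricts $u$ to mass $|a-b|/2$. The total is at most $H|a-b|/2$.

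**Part 4.** Let $C'\subset C$ be the clusters containing $x$ with masses $\lambda',\lambda$. The set $B(x,R)\cap(C\setminus C')$ has mass $\min(R,\lambda)-\lambda'$. For each $u$ in it, $B(u,R/2)\subseteq C$, so this ball has mass at least $R/2-(\lambda-\lambda')$ in $C'$. Every $v\in C'$ satisfies $r_v(u)>\lambda'\ge R/2$. ∎

### 5.3 Proof of Proposition 2

#### 5.3.1 Estimating the statistics

For a path vertex $w$ of the probe, let $\widehat r_w(w')$ be the fraction of its $M$ leaves ranked before $w'$. This is computable whenever the pair $ww'$ is observed. By DKW, all these estimates are within $\kappa$, for all $w'$, except with probability $2(3M+1)e^{-2M\kappa^2}$.

For a random path $x,y,u,v$, the values $\Psi_x(c)$ and $\Theta_x(c)$ are the means of
$$\psi=\mathbf 1_{r_x(y)\le c}\Big[(r_y(x)-c)_++\mathbf 1_{r_y(u)\le c<r_u(y)}+\mathbf 1_{r_y(u)\le c,\ r_u(v)\le c<r_v(u)}\Big],$$
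$$\vartheta=\mathbf 1_{r_x(y)\le c,\ r_y(u)\le c/2<r_u(y)}.$$
Define $\widehat\Psi,\widehat\Theta$ by averaging over the $M$ paths, using estimated ranks.

Each of the five ranks inside the indicators is uniform. Let $I$ indicate that one of them is within $\kappa$ of $c$ or $c/2$, and put $D=\kappa+3I$. Then $\mathbb ED\le61\kappa$. Changing all ranks by at most $\kappa$ changes $\psi$ and $\vartheta$ by at most $D$. So does changing $c$ by at most $\kappa$.

By Hoeffding's inequality, the averages of $\psi,\vartheta,D$ are within $\kappa$ of their means at every grid point, except with probability $6(1+1/\kappa)e^{-2M\kappa^2/9}$. For the stated $M$, the two failure probabilities total at most $\zeta$. Outside these events, for every grid point $c$ and every $c'\in[0,1]$ with $|c-c'|\le\kappa$,
$$|\widehat\Psi(c)-\Psi_x(c')|,\ |\widehat\Theta(c)-\Theta_x(c')|\le62\kappa+\kappa+61\kappa<t^4/8.\tag{2}$$

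#### 5.3.2 Correctness of Algorithm 1

Assume (2) and write $L=L(x)$. Call $R$ *anchored* if $L$ meets $[R-8t,R+t]$. Let $\lambda^+$ denote the least grid point at or above $\lambda$.

**(a)** *If $R$ is anchored and halving, then $L$ misses $[R/2+2t,\ R-9t]$.*

Otherwise, choose $\lambda'\in L$ in that interval and $\lambda\in L\cap[R-8t,R+t]$. Both factors in Proposition 1(4) are at least $t$. Hence $\widehat\Theta(R)\ge t^2-t^4/8>t^2/2$, a contradiction.

**(b)** *Let $\lambda\in L$, and suppose all kept points above $\lambda^+$ are anchored. Then either $\lambda^+$ is kept, or some kept halving point lies in $(\lambda,\lambda+9t)$.*

By Proposition 1(1) and (2), $\lambda^+$ is kept unless some $R$ blocks it. In that case $R>\lambda>R/2+2t$, and (a) gives $\lambda>R-9t$.

**(c)** *Every kept point $c$ is anchored.*

Use induction in the order of the scan. We may assume $c$ is farther than $t$ from $L$. Since $1/N\le t$ and $1/N,1\in L$, the point $c$ lies between consecutive elements $a<H$ of $L$. Proposition 1(2) and (2) give $|2a-H|\le t^2/4$. Proposition 1(3) and (2) then show that $H^+$ is halving. By (b), some kept halving point $R$ lies in $[H,H+9t)$. Since $R$ does not block $c$,
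$$a<c\le R/2+3t<H/2+7.5t\le a+8t.$$

Statements (b) and (c) show that $L$ and $\widehat L$ are within Hausdorff distance $9t$. The test accepts when $\widehat L$ meets $(\widehat r_x(y)+10t,\ \widehat r_x(z)-10t)$. Both claims now follow from (1) and $\kappa\le t$. ∎

### 5.4 Proof of Proposition 3

For ultrametrics, $xy|z$ is equivalent to $s_{xy}>s_{xz}$. By Lemma 3, whether $\ell$ items induce $\tau$ is then a function of the $\ell-1$ similarities on $F_\tau$. Lemma 1 gives the claim.

Under TC, attach an independent probe to each vertex of $F_\tau$, with
$$t=\lceil400\ell^3/\varepsilon\rceil^{-1},\qquad\zeta=\frac{\varepsilon}{5\ell(2\ell)^\ell}.$$
Place independent points on all vertices. Let $q_\tau$ be the probability that the tests for all defining triples accept.

Call $(x,y,z)$ *marginal* if $L(x)$ meets $(U,V)$ but misses $(U+\delta,V-\delta)$, where $U=r_x(y)$, $V=r_x(z)$ and $\delta=20t$. Given $x$, the ranks $U,V$ are independent and uniform. A marginal triple satisfies at least one of the following:

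- $0<V-U\le2\delta$;
- the largest element of $L(x)$ below $V-\delta$ lies in $(U,U+\delta]$;
- the smallest element of $L(x)$ above $U+\delta$ lies in $[V-\delta,V)$.

These events have probabilities at most $2\delta$, $\delta$ and $\delta$. A triple is therefore marginal with probability at most $80t$.

Let $E_\tau$ be the event that the $\ell$ main points lie over distinct items inducing $\tau$. Let $W$ be the event that some ordered triple of them is marginal. Proposition 2 and Lemma 3 give
$$|q_\tau-\pi_\ell(\tau)|\le\mathbb P(E_\tau\cap W)+\ell\zeta+o(1).$$
The events $E_\tau$ are disjoint, and there are $(2\ell-3)!!\le(2\ell)^\ell$ of them. Hence
$$\sum_\tau|q_\tau-\pi_\ell(\tau)|\le80\ell^3t+\ell(2\ell)^\ell\zeta+o(1)\le2\varepsilon/5+o(1).$$

The whole placement uses distinct items with probability $1-o(1)$. On that event, the acceptance probability over the marks is a function of the edge similarities, so Lemma 1 estimates $q_\tau$. The tree has fewer than $\ell(3M+1)(M+1)$ edges. This is less than $(\ell/\varepsilon)^{K'}$ for an absolute constant $K'$. ∎

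### 5.5 Proof of Proposition 4

Let $\tau^*$ be obtained from $\tau$ by replacing each leaf with a caterpillar block of $\lfloor N/\ell\rfloor$ or $\lceil N/\ell\rceil$ items, using $N$ items in total.

Order the items so that the clusters of $\mathcal T$ are intervals, and rescale to $(0,1]$. Sample $\ell$ independent uniform positions. By DKW, with probability at least $0.99$ for large $N$, they select distinct items and their empirical distribution function $G$ is within $\delta=2/\sqrt\ell$ of the identity. Let $\tau$ be the hierarchy they induce, and arrange the blocks of $\tau^*$ in the order of the sample.

A cluster $(u,v]$ containing a sample point corresponds to a cluster of $\tau^*$ occupying $(G(u),G(v)]$, up to $o(1)$. Every cluster of $\tau^*$ that is a union of blocks arises this way. The remaining clusters of either tree have mass at most $2\delta+o(1)$, so they can be matched to singletons. Thus $d(\mathcal T,\tau^*)\le5/\sqrt\ell$. Call any $\tau$ satisfying this bound *good*.

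The given vector puts mass at least $0.89$ on good hierarchies and at most $0.11$ on the others. Choose $\tau$ such that it puts mass greater than $1/2$ on $\{\sigma:d(\sigma^*,\tau^*)\le10/\sqrt\ell\}$. Every good $\tau$ qualifies, and every qualifying set contains a good member. Hence $d(\mathcal T,\tau^*)\le15/\sqrt\ell$. ∎

### 5.6 Proof of Proposition 5

A probability distribution on the leaves of a complete binary tree of depth $D$ defines a random ultrametric instance. Give each item an independent leaf and an independent uniform $u_i\in(0,1)$. Items at different leaves have similarity equal to the depth of their lowest common ancestor. Items at the same leaf have similarity $D+\min(u_i,u_j)$, and so form a caterpillar.

Call two distributions *$k$-equivalent* if the matrix of common-ancestor depths of $k$ independent leaves has the same law under both. Their instances then agree below $k$.

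Start with $X_0=(\frac12,\frac12)$ and $Y_0=(1,0)$, which are $1$-equivalent. Using four copies of mass $1/4$, define
$$X_{n+1}=((X_n,X_n),(Y_n,Y_n)),\qquad Y_{n+1}=((X_n,Y_n),(X_n,Y_n)).$$

**Equivalence.** Suppose $X_n,Y_n$ are $k$-equivalent. Draw $2k+1$ leaves at stage $n+1$, and condition on which samples share a half or a quarter. At most one quarter receives more than $k$ samples. By symmetry, that quarter is a copy of $X_n$ with probability $1/2$ in both constructions. In every other quarter, the law of the depths does not depend on which copy is present. Thus $X_{n+1},Y_{n+1}$ are $(2k+1)$-equivalent. By induction, $X_n,Y_n$ are $(2^{n+1}-1)$-equivalent.

**Separation.** Put $\beta=4^{-n}$. Each instance has a balanced skeleton of depth $2n$ ending in blocks of mass $\beta$. Half the blocks have type $X_0$ and half have type $Y_0$. We omit $o(1)$ fluctuations of the masses, which the inequalities below absorb.

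Suppose the two shapes are within $\beta/8$. Comparing masses, each skeleton cluster is within $\beta/4$ of a skeleton cluster of the same depth in the other tree. Distinct clusters of equal depth have distinct images. Nested clusters have intersecting, hence nested, images. We obtain an isomorphism of skeletons.

An $X_0$ block contains two disjoint clusters of mass $\beta/2$. Their counterparts have masses in $[3\beta/8,5\beta/8]$ and meet the image block, so they lie inside it. Their symmetric difference is at least $3\beta/4$, so they are not nested. The image block is therefore not a caterpillar, and has type $X_0$. Since both trees have equally many blocks of each type, the isomorphism preserves types.

No such isomorphism exists. By induction, sibling quarters are isomorphic in $X_n$ and non-isomorphic in $Y_n$. The shape distance therefore exceeds $\beta/8>2\varepsilon$, and Lemma 2 applies. ∎

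### 5.7 Proof of Theorem 3.2

Proposition 3 gives sufficiency. For necessity we adapt Prouhet's parity construction for equal power sums [11].

Fix a parity. Choose $i\in[\ell]$ uniformly, then choose a uniform $v\in\{0,1\}^\ell$ of that parity with $v_i=1$. The probability of $v$ is $|v|/(\ell2^{\ell-2})$, where $|v|$ is its number of ones. Its first $\ell-1$ coordinates specify a leaf, and we form an instance as in Section 5.6.

The two parities are $(\ell-1)$-equivalent. Indeed, condition on the indices $i$ chosen by $\ell-1$ samples. Some coordinate is unused. Flipping it in every sample exchanges the parities and preserves all common-ancestor depths.

Now consider the event that the top split of $\ell$ sampled items has $x_1,x_2$ on one side and $x_3,x_4$ on the other. Its probability under the $\ell$-profile converges to
$$2\sum_{\text{nodes}}a^2b^2(a+b)^{\ell-4},$$
where $a,b$ are the masses of the node's children. Caterpillar nodes contribute nothing, because each has a singleton child.

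Let $z$ be a prefix of length $\ell-2$, and put $w=|z|+1$. Its children have unnormalized masses $\{w-1,w+1\}$ if $z$ has the chosen parity, and $\{w,w\}$ otherwise. The total is $2w$ in both cases, so all higher nodes contribute equally under the two parities. The difference between the limits is therefore a nonzero multiple of
$$\sum_{j=0}^{\ell-2}(-1)^j\binom{\ell-2}{j}\big(1-2(j+1)^2\big)(j+1)^{\ell-4}.$$
This is an $(\ell-2)$-th finite difference of a polynomial of degree exactly $\ell-2$, so it is nonzero. Apply Lemma 2 with $k=\ell-1$ along any subsequence on which $m/N^{1-1/(\ell-1)}$ is bounded. ∎

### 5.8 Proof of Theorem 3.3

Sufficiency follows from Proposition 3 by letting $\varepsilon$ decrease slowly. The $4$-profile is a marginal of the $\ell$-profile. By Lemma 2, it therefore suffices to construct, for every $k\ge2$, two TC instances that agree below $k$ and have different limiting $4$-profiles.

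TC allows each item to have its own similarity cutoff for each cluster containing it. We use this freedom to conceal a small imbalance at the root.

#### 5.8.1 A family of instances

A *color* is a pair $(i,j)\in\{1,2\}\times[k]$. Let $\mathcal F$ be the set of isomorphism classes of edge-colored trees with between $1$ and $k-1$ edges. For each $F\in\mathcal F$, choose $j_F\in[k]$ that is not the second coordinate of any color in $F$.

The *types* are the vertices of the disjoint union of these trees. Let $n$ be their number, and set $\theta(x)=j_F$ for $x\in F$. For a pair of types $x,y$, write $\theta^-$ and $\theta^+$ for the smaller and larger of $\theta(x),\theta(y)$.

Let $\mathcal U$ be the vector space of families of symmetric matrices $U_{i,j}$ on the types, one for each color, such that $U_{i,j}(x,y)=0$ whenever $\theta^-\le j\le\theta^+$. Call $U$ *feasible* if, for each $i$ and at every pair $(x,y)$,
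$$\tfrac14>U_{i,1}>\dots>U_{i,\theta^--1}>0>U_{i,\theta^++1}>\dots>U_{i,k}>-\tfrac14.$$
The feasible set is nonempty and open in $\mathcal U$. For $i>2$, put $U_{i,j}=U_{2,j}$.

Give each item an independent uniform type and an independent infinite string of independent bits. The first bit is $0$ with probability $a$, and the others are fair. The hierarchy is that of common prefixes.

Given these labels, draw the similarities independently from the nonnegative integers. For a pair with types $x,y$ and common prefix length $h$, set
$$\mathbb P\big(s\ge(i-1)k+j\big)=\mathbf 1_{h\ge i}+U_{i,j}(x,y)\big(\mathbf 1_{j<\theta^-,\,h=i-1}+2\cdot\mathbf 1_{j>\theta^+,\,h=i}\big)\tag{3}$$
for $i\ge1$ and $j\in[k]$. Feasibility makes this a valid tail distribution. Taking $j=\theta(x)$ shows that $s\ge(i-1)k+\theta(x)$ exactly when $h\ge i$. Thus TC holds almost surely.

#### 5.8.2 Reduction to finitely many equations

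For $F\in\mathcal F$ placed on distinct items, let $P_F(a,U)$ be the probability that every edge of color $(i,j)$ has similarity at least $(i-1)k+j$. This is a polynomial in $(a,U)$.

Condition on the types and first bits. Along a forest, the bitwise differences of the remaining strings are independent and uniform, so the similarities are independent. For $i\ge2$, the conditional mean of (3) is
$$2^{1-i}\big(1+U_{2,j}(x,y)\big)\,\mathbf 1_{\text{first bits agree}}.$$
Increasing $i$ beyond $2$ thus only multiplies a joint tail probability by a constant. An unconstrained edge splits a tree into independent parts. Consequently the finite vector $P=(P_F)_{F\in\mathcal F}$ determines the law on every forest whose components have fewer than $k$ edges.

#### 5.8.3 Solving the equations

We use a Jacobian argument in the spirit of Erdős, Lovász and Spencer [12]. At $a=1/2$, the first bits can also be averaged out, and the mean of (3) becomes $2^{-i}(1+U_{i,j}(x,y))$. Define
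$$u_F(U)=\mathbb E\prod_{vw\in E(F)}U_{\mathrm{color}(vw)}(x_v,x_w),$$
where the $x_v$ are independent uniform types. Expanding the product shows that $P_F(1/2,U)$ is a positive multiple of $u_F$ plus a polynomial in the $u_{F'}$ for smaller trees $F'$. The maps $P(1/2,\cdot)$ and $u$ therefore have Jacobians of equal rank.

Given real numbers $(z_F)$, set $U_{i,j}(x,y)=z_F$ when $xy$ is an edge of $F$ with color $(i,j)$, and set all other entries to zero. The choice of $j_F$ ensures that $U\in\mathcal U$, although it need not be feasible. At $z=(1,\dots,1)$,
$$\frac{\partial u_{F'}}{\partial z_F}=|E(F')|\,n^{-|V(F')|}\hom(F',F),$$
where $\hom$ counts color-preserving homomorphisms.

The matrix $\hom$ is invertible, by the standard factorization through the image [13]. The image of a tree in a tree is a subtree, so
$$\hom(F',F)=\sum_{F''\in\mathcal F}\frac{\operatorname{surj}(F',F'')\operatorname{inj}(F'',F)}{|\operatorname{Aut}F''|}.$$
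Here $\operatorname{surj}$ and $\operatorname{inj}$ count surjective and injective homomorphisms. When trees are ordered by size, both matrices are triangular with nonzero diagonal.

Hence some $|\mathcal F|\times|\mathcal F|$ minor of the Jacobian of $P(1/2,\cdot)$ is a nonzero polynomial on $\mathcal U$. It cannot vanish on the whole open feasible set, so it is nonzero at some feasible $U^0$. By the implicit function theorem, every $a$ close enough to $1/2$ admits a feasible $U^a$ with
$$P(a,U^a)=P(1/2,U^0).$$
These two instances agree below $k$.

Finally, four fair strings split two against two with probability $q$ satisfying $q=3/8+q/8$, so $q=3/7$. By the law of large numbers for $U$-statistics, the fraction of such quartets in our instance converges to
$$Q(a)=6a^2(1-a)^2+\tfrac37\big(a^4+(1-a)^4\big).$$
This polynomial is not constant, so we can choose $a$ near $1/2$ with $Q(a)\ne Q(1/2)$. ∎

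## References

1. B. Eriksson. Hierarchical clustering using randomly selected similarities. arXiv:1207.4748, 2012.
2. B. Eriksson, G. Dasarathy, A. Singh, R. Nowak. Active clustering: robust and efficient hierarchical clustering using adaptively selected similarities. AISTATS, 2011.
3. M. Kapralov, A. Kumar, S. Lattanzi, A. Mousavifar, W. Wrzos-Kaminska. Approximating Dasgupta cost in sublinear time from a few random seeds. arXiv:2207.02581.
4. P. Peng, C. Sohler, Y. Xu. Sublinear algorithms for estimating single-linkage clustering costs. arXiv:2510.11547.
5. T. M. Coronado, A. Mir, F. Rosselló, G. Valiente. A balance index for phylogenetic trees based on rooted quartets. arXiv:1803.01651.
6. W. Löhr, A. Winter. Spaces of algebraic measure trees and triangulations of the circle. arXiv:1811.11734.
7. F. Mémoli, T. Needham. Gromov–Monge quasi-metrics and distance distributions. arXiv:1810.09646.
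8. P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1990.
9. T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.
10. M. Steel. The complexity of reconstructing trees from qualitative characters and subtrees. *J. Classification* 9, 1992.
11. E. M. Wright. Prouhet's 1851 solution of the Tarry–Escott problem of 1910. *Amer. Math. Monthly* 66, 1959.
12. P. Erdős, L. Lovász, J. Spencer. Strong independence of graphcopy functions. In *Graph Theory and Related Topics*, 1979.
13. L. Lovász. *Large Networks and Graph Limits*, Chapter 5. AMS, 2012.
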